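# ORDINAL PREDICTIONS DO NOT SUFFICE WHEN JOBS ARRIVE OVER TIME: TIGHT CONSISTENCY–ROBUSTNESS TRADE-OFFS WITH RELEASE DATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study non-clairvoyant scheduling with predictions when jobs arrive over time and the objective is the total weighted completion time. An algorithm's *consistency* is its competitive ratio under a correct prediction, and its *robustness* is its ratio under an arbitrary one. For unit-weight jobs that are all present at time zero on one machine, the best deterministic robustness at consistency $1+\varepsilon$ was recently shown to be $\Theta(\varepsilon^{-1/2})$, and a predicted order of the jobs is enough to attain it. With arrivals, the best known bound remained the $O(1/\varepsilon)$ of time sharing.

We show that arrivals change both the exponent and the information needed to reach it. With numerical predictions the optimal robustness is $\Theta(\varepsilon^{-2/3})$. Our algorithm, *Borrow and Repay*, is deterministic, handles weighted jobs on unrelated machines, and degrades linearly with the prediction error. The matching lower bound holds on one machine: with unit weights for deterministic algorithms, and with three weighted jobs for randomized ones. With ordinal predictions the optimal robustness for weighted jobs on one machine is $\Theta(1/\varepsilon)$, even with randomization, so time sharing is optimal up to a constant factor. For deterministic algorithms, ordinal predictions remain polynomially weaker than numerical ones even with unit weights.

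## 1 INTRODUCTION

We consider jobs that are released over time and must be scheduled preemptively so as to minimize the sum of their completion times, possibly weighted. On one machine with unit weights, a scheduler that learns each job's size on arrival can be optimal, by always running the job with the *shortest remaining processing time* (SRPT; Schrage, 1968). A *non-clairvoyant* scheduler learns a size only when the job ends, and must lose a factor of two (Motwani et al., 1994).

A *learning-augmented* scheduler also receives an untrusted prediction (Kumar et al., 2018). We ask that it be within a factor $1+\varepsilon$ of the optimum when the prediction is correct, and we seek the smallest ratio it can guarantee otherwise. The standard construction is *time sharing*, which reserves a share of about $\varepsilon$ of the machine for a prediction-free algorithm. Its robustness is $O(1/\varepsilon)$, and it extends to release dates, weights and unrelated machines (Lindermayr & Megow, 2022).

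**The trade-off without arrivals.** For unit-weight jobs present at time zero on one machine, Wei & Zhang (2020) proved a deterministic lower bound of order $\varepsilon^{-1/2}$. Anonymous (2026) matched it with an algorithm that reads only a predicted order, concluded that ordinal predictions suffice, and asked about release dates, weights, parallel machines and smoothness. Li et al. (2026) reached the same order with predicted sizes, and Tu et al. (2026) reached it with weights. Benomar & Perchet (2026) found the exact deterministic frontier and showed that it is the same for predicted orders as for predicted sizes. These results concern jobs released together. To our knowledge, with arrivals the whole range between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$ was open.

**The exponent becomes two thirds.** With numerical predictions the answer lies strictly inside that range. We give a deterministic algorithm, *Borrow and Repay* (BR), that is $(1+\varepsilon)$-consistent (Theorem 7) and $64\,\varepsilon^{-2/3}$-robust (Theorem 8), and we prove that this order is optimal (Theorem 11).

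On one machine with unit weights, BR needs only a predicted size for each arriving job. With weights, even exact sizes do not allow a ratio near one (Epstein & van Stee, 2003), so the prediction must also propose a schedule. Given sizes and a proposed schedule, BR has the same guarantees for weighted jobs on any number of unrelated machines.

**Ordinal predictions do not suffice.** The order in which an optimal single-machine schedule completes the jobs is enough to run optimally. It is not enough to hedge well. For weighted jobs, every $(1+\varepsilon)$-consistent algorithm that sees only this order has robustness $\Omega(1/\varepsilon)$ (Theorem 12). For unit weights, every deterministic one has robustness $\Omega(\varepsilon^{-4/5})$ (Theorem 13). The table lists the optimal robustness at consistency $1+\varepsilon$.

| Setting | Algorithms | Numerical | Ordinal |
|---|---|---|---|
| No arrivals, one machine, unit weights (known) | deterministic | $\Theta(\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-1/2})$ |
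| Arrivals, one machine, unit weights | deterministic | $\Theta(\varepsilon^{-2/3})$ | $\Omega(\varepsilon^{-4/5})$, $O(\varepsilon^{-1})$ |
| Arrivals, one machine, weights | deterministic or randomized | $\Theta(\varepsilon^{-2/3})$ | $\Theta(\varepsilon^{-1})$ |
| Arrivals, unrelated machines, weights | deterministic or randomized | $\Theta(\varepsilon^{-2/3})$ | not considered |

**Proof overview.** A $K$-robust algorithm must sometimes withhold a fraction of about $1/K$ of the work that the prediction prescribes, in order to test other jobs. This leaves a debt. When a burst of urgent jobs arrives, either the burst waits for the debt to be paid or the indebted job waits for the whole burst. This dilemma drives our lower bounds. Numerical predictions let an algorithm decide which job carries the debt. With only an order, the adversary can move the debt to a heavier job.

BR borrows only while its cost so far exceeds $K$ times a lower bound $L$ on the optimum. Our main structural result, the *waiting inequality*, implies that under a correct prediction this happens only while $L=O(\mathrm{OPT}/K^2)$. The debts are a $1/K$ fraction of the work done in that period, so as a scheduling instance they have optimum $O(\mathrm{OPT}/K^3)$. Repaying them on a reserved share $\delta$ of the machines costs $O(\delta+1/(\delta K^3))\cdot\mathrm{OPT}$. Balancing the two terms gives $\varepsilon\approx K^{-3/2}$.

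## 2 PRELIMINARIES

This section sets out the model, the two kinds of prediction, and two tools. Complete proofs of all statements are in Appendix A.

**The problem.** Job $j$ has a release date $r_j\ge0$, a weight $w_j>0$ and a size $p_j>0$. Machine $i$ processes it at speed $s_{ij}\ge0$, and at least one of these speeds is positive. An *allocation* is a nonnegative matrix $(y_{ij})$ whose row and column sums are at most one. It gives job $j$ work at rate $\sum_i s_{ij}y_{ij}$. A *schedule* chooses an allocation at each time, using only released jobs. Work given to a finished job is wasted. "One machine" means a single machine with all speeds equal to one.

A schedule *delivers* a vector $x\ge0$ *at cost* $\sum_j w_jT_j$, where $T_j$ is the first time by which job $j$ has received work $x_j$. Thus $T_j=0$ if $x_j=0$. Let $\mathrm{OPT}(x)$ be the least cost of delivering $x$, and let $\mathrm{OPT}_0(x)$ be the same quantity with all release dates set to zero. The objective is to deliver $p$, and we write $\mathrm{OPT}=\mathrm{OPT}(p)$.

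Both functions are monotone, and $\mathrm{OPT}_0(x)\le\mathrm{OPT}(x)$. Stretching time shows that $\mathrm{OPT}_0(\beta x)=\beta\,\mathrm{OPT}_0(x)$ for $\beta\ge0$, and that $\mathrm{OPT}(\beta x)\le\beta\,\mathrm{OPT}(x)$ for $\beta\ge1$. We write $w(A)$ for the total weight of a set $A$ of jobs.

**Algorithms.** An algorithm learns of job $j$, with its weight and speeds, at time $r_j$. It learns $p_j$ when $j$ completes. We do not restrict its computation time.

**Predictions.** An *ordinal prediction*, on one machine, is a ranking of the jobs. At each time the algorithm sees the relative order of the jobs released so far. The ranking is *correct* if it is the order of completion in some optimal schedule. Always running the first available job of a correct ranking is optimal, by the earliest-deadline rule. With unit weights and no arrivals, a correct ranking is the order of the sizes, as in Anonymous (2026).

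A *numerical prediction* consists of a size $\hat p_j>0$, revealed at time $r_j$, and a *plan*. The plan is a schedule for the predicted sizes, with finitely many constant pieces, whose allocation for time $t$ is revealed at time $t$. The prediction is *correct* if $\hat p=p$ and the plan is optimal. On one machine, predicted sizes and a ranking together define a plan. With unit weights the sizes alone do so, through SRPT.

Let $\hat x_j(t)$ be the work that the plan gives to $j$ by time $t$. Let $\hat C_j$ be the time at which this reaches $\hat p_j$; the plan allocates nothing to $j$ afterwards. Put $P=\sum_j w_j\hat C_j$. We measure the prediction error by

$$\eta=P-\mathrm{OPT}(\min\{p,\hat p\}),\qquad \nu=\mathrm{OPT}_0\big((p-\hat p)^+\big).$$

The first term accounts for overestimates and for a suboptimal plan, and the second for underestimates. Both are nonnegative, and both vanish under a correct prediction.

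**Example 1.** *On one machine, job $a$ arrives at time 0 and job $b$, of size 2, arrives at time 3. Both have unit weight. The correct ranking is $(a,b)$ if $p_a=4$, and $(b,a)$ if $p_a=6$. The order of the sizes is the same in both cases. This is why, with arrivals, a ranking should predict the order of completion.*

**Consistency and robustness.** An algorithm with cost $\mathrm{ALG}$ is $(1+\varepsilon)$-*consistent* if $\mathrm{ALG}\le(1+\varepsilon)\mathrm{OPT}$ under every correct prediction. It is $R$-*robust* if $\mathrm{ALG}\le R\cdot\mathrm{OPT}$ under every prediction. For a randomized algorithm we take the expected cost on a fixed input. Throughout, $\varepsilon\in(0,1]$.

**Merging schedules.** Our first tool is time sharing, used offline with the best split.

**Lemma 2 (Merging).** *If $x$ and $x'$ can be delivered at costs at most $X$ and $X'$, then $x+x'$ can be delivered at cost at most $(\sqrt X+\sqrt{X'})^2\le2X+2X'$.*

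**Proportional Fairness.** For a set $A$ of jobs, $\mathrm{PF}(A)$ is an allocation to $A$ whose work rates $v_j$ maximize $\sum_{j\in A}w_j\log v_j$ (Im et al., 2018). On one machine it is weighted Round Robin.

We use the following theorem of Jäger et al. (2026, Theorem 1.2 and Section 4.3): *on unrelated machines, $\mathrm{OPT}_0$ is concave.* Being homogeneous, it is therefore superadditive:

$$\mathrm{OPT}_0(x)+\mathrm{OPT}_0(x')\le\mathrm{OPT}_0(x+x').\tag{1}$$

On one machine this is elementary, because $\mathrm{OPT}_0$ is a minimum over job orders of linear functions. The next lemma is their analysis of PF, which builds on Jäger et al. (2025), stated for an arbitrarily changing set of jobs.

**Lemma 3 (Cost of a fair share).** *Let $\lambda>0$, and let $A(t)$ be a set of jobs depending measurably on $t$. If the allocations $\lambda\cdot\mathrm{PF}(A(t))$ give each job $j$ total work at most $d_j$, then $\int_0^\infty w(A(t))\,dt\le\frac2\lambda\mathrm{OPT}_0(d)$.*

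## 3 BORROW AND REPAY

Section 3.1 defines the algorithm. Section 3.2 gives the property of near-optimal plans on which its analysis depends.

### 3.1 THE ALGORITHM

Fix
$$\delta=\varepsilon/3,\qquad K=16\,\varepsilon^{-2/3}.$$
We describe a *virtual run* that uses allocations of total share $1+\delta$. At real time $t$, BR uses the virtual allocation of time $t/(1+\delta)$, divided by $1+\delta$. This is a feasible online schedule, and it multiplies every completion time by $1+\delta$. In Sections 3–5, times and completion times $C_j$ refer to the virtual run. Hence $\mathrm{ALG}=(1+\delta)\sum_j w_jC_j$.

Let $\ell_j(t)=\min\{p_j,\hat x_j(t)/2\}$. BR tracks its cost so far and a lower bound on the optimum:

$$c(t)=\sum_{j:\,r_j\le t}w_j\min\{C_j,t\},\qquad L(t)=\max\Big\{\mathrm{OPT}(\ell(t)),\ \sum_{j:\,r_j\le t}w_jr_j\Big\}.$$

Time $t$ is an *alarm* if $c(t)>K\,L(t)$, and is *quiet* otherwise. This test is a version of the robustness invariant of Benomar & Perchet (2026), which in turn derives from the adversary of Wei & Zhang (2020). A job is *overdue* at time $t$ if it is unfinished and $\hat C_j\le t$.

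> **Algorithm 1: Borrow and Repay.** At each virtual time $t$, use the sum of the following allocations.
>
> 1. *Follow.* Run the plan's allocation for time $t$, with share $1$ if $t$ is quiet and share $1-1/K$ if $t$ is an alarm.
> 2. *Borrow.* If $t$ is an alarm, run PF on all released unfinished jobs, with share $1/K$.
> 3. *Repay.* Run PF on the overdue jobs, with share $\delta$.

The plan never waits for an overdue job, so a debt stays with the job that incurred it.

The algorithm is non-clairvoyant. By time $t$, step 1 has offered job $j$ at least $\hat x_j(t)/2$ work. So either $j$ is unfinished and $\ell_j(t)=\hat x_j(t)/2$, or $j$ has finished and $p_j$ is known.

The run is also well defined. The function $L$ depends only on the instance and the prediction, and $c(t)$ depends on the run only through earlier completions. The run is thus determined by induction over the finitely many completions.

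### 3.2 THE WAITING INEQUALITY

A good plan cannot make much weight wait for work that would be cheap to postpone. To prove this we remove the plan's early work and let the waiting jobs use the freed time. Later arrivals cannot be moved forward, so the rest of the plan cannot simply be translated. The next lemma shows that the waiting jobs can nevertheless all gain the full amount.

**Lemma 4 (Shifting).** *Let $0\le h\le t$ and $S=\{j: r_j\le t-h,\ \hat C_j>t\}$. Some schedule gives every job $j$ with $\hat C_j>t$ its remaining planned work $\hat p_j-\hat x_j(t)$, by time $\hat C_j-h$ if $j\in S$ and by time $\hat C_j$ otherwise.*

*Proof idea.* Duality reduces the claim to a comparison of assignment problems. That comparison follows from the complementarity of jobs and machines (Shapley, 1962).

Let $\hat c(t)=\sum_{j:\,r_j\le t}w_j\min\{\hat C_j,t\}$ be the plan's cost up to time $t$.

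**Lemma 5 (Waiting inequality).** *For every prediction and every $t\ge0$,*
$$\hat c(t)\le4\sqrt{2L(t)\cdot\mathrm{OPT}}+2\eta .$$

*Proof idea.* Removing the early work and shifting saves about $\hat c(t)/2$. Merging that work back costs only $O(\sqrt{L(t)\,\mathrm{OPT}})$. The net saving cannot exceed $\eta$.

## 4 CONSISTENCY

We bound the cost in terms of the prediction error, and consistency is the case $\eta=\nu=0$. Let
$$F=\sum_j w_j(C_j-\hat C_j)^+$$
be the total weighted lateness. It is finite by Theorem 8, whose proof does not use this section. If job $j$ ever becomes overdue, let its *debt* $z_j$ be the planned work that step 1 withheld from it. Otherwise let $z_j=0$.

**Lemma 6 (Debts are small).**
$$\mathrm{OPT}_0(z)\le\frac{64\,\mathrm{OPT}}{K^3}+\frac{8\eta+4F}{K^2}.$$

*Proof idea.* At an alarm, $KL(t)<\hat c(t)+F$. Lemma 5 turns this into an upper bound on $L(t)$. The debts are at most a $1/K$ fraction of the work planned before the last alarm.

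**Theorem 7 (Consistency and smoothness).** *For weighted jobs with release dates on unrelated machines, and for every numerical prediction, BR satisfies*
$$\mathrm{ALG}\le(1+\varepsilon)\,\mathrm{OPT}+2\eta+\frac{20\,\nu}{\varepsilon}.$$
*In particular, BR is $(1+\varepsilon)$-consistent.*

*Proof idea.* Step 3 has to supply only the debts and the underestimates, so Lemmas 3 and 6 bound $F$.

## 5 ROBUSTNESS

**Theorem 8 (Robustness).** *In the same setting, and for every numerical prediction, BR satisfies $\mathrm{ALG}\le64\,\varepsilon^{-2/3}\cdot\mathrm{OPT}$.*

*Proof idea.* Quiet times cost at most $K\cdot\mathrm{OPT}$ by definition. During alarms PF has share $1/K$, so by Lemma 3 they cost at most $2K\cdot\mathrm{OPT}$.

## 6 LOWER BOUNDS

All instances in this section have one machine. We consider an algorithm that is $(1+\varepsilon)$-consistent and $R$-robust. We take $R$ to be an integer, since rounding up at most doubles it.

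### 6.1 FORCING A DEBT

The first lemma follows the argument of Wei & Zhang (2020): jobs that the algorithm neglects may turn out to be tiny.

**Lemma 9 (Forced debt).** *Suppose that the only jobs released before time 1 are those listed below, all released at time 0 with size at least 1. Fix any prediction.*

*(i) If they are a job $a$ and $2R$ other jobs, all of unit weight, then a deterministic algorithm gives $a$ at most $1-1/(3R)$ work by time 1.*

*(ii) If they are a job $a$ of weight 1 and a job $d$ of weight $W=6R$, then with probability at least $1/2$ a randomized algorithm gives $d$ at least $1/W$ work by time 1.*

The second lemma makes a debt expensive by releasing many short jobs, a device familiar from lower bounds for flow time (Motwani et al., 1994).

**Lemma 10 (Burst).** *Let $I$ be a unit-weight instance with all release dates before $t$, predicted correctly according to an SRPT schedule. Suppose that at time $t$ this schedule has exactly $n$ unfinished jobs, each with remaining size at least $s>0$. Suppose also that a deterministic algorithm then has at least $n+k$ jobs with remaining size at least $s$. Then for every integer $N\ge1$,*
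$$kNs\le\varepsilon\big(\mathrm{OPT}(I)+Nt+N^2s+nNs\big).$$

### 6.2 NUMERICAL PREDICTIONS

**Theorem 11 (Optimality of the exponent).** *Even when given both a numerical prediction and a ranking, an algorithm has $R=\Omega(\varepsilon^{-2/3})$. This holds for deterministic algorithms with unit weights, and for randomized algorithms with at most three weighted jobs.*

*Proof idea.* A job of weight 1 owes about $1/R$ work when urgent work of weight $R^{3/2}$ and length $R^{1/2}$ arrives. Either order loses about $R^{1/2}$, against an optimum of order $R^2$.

### 6.3 ORDINAL PREDICTIONS

**Theorem 12 (Time sharing is optimal).** *With ordinal predictions and weighted jobs, every randomized algorithm has $R=\Omega(1/\varepsilon)$, even with at most four jobs.*

*Proof idea.* The algorithm cannot tell whether the first, light job is nearly done. If it leaves that job, much of it may remain. If it finishes that job, the debt passes to a heavy one.

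**Theorem 13 (Separation with unit weights).** *With ordinal predictions and unit weights, every deterministic algorithm has $R=\Omega(\varepsilon^{-4/5})$.*

*Proof idea.* Batches of jobs arrive, each ranked just behind the current job. Testing a batch increases the debt. Ignoring it is costly if its jobs are tiny.

## 7 CONCLUSION

With arrivals and numerical predictions, the optimal robustness at consistency $1+\varepsilon$ is $\Theta(\varepsilon^{-2/3})$. This order is the same for deterministic scheduling of unit-weight jobs on one machine as for weighted jobs on unrelated machines. With ordinal predictions and weights on one machine it is $\Theta(1/\varepsilon)$. The equivalence of the two kinds of prediction therefore fails once jobs arrive over time.

For unit weights, our bounds leave the deterministic ordinal exponent between $4/5$ and $1$, and they do not determine the randomized exponents. We have not optimized constants.

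## A PROOFS

### A.1 PRELIMINARIES

**Proof of Lemma 2.** We may assume $X,X'>0$. Let $y$ and $y'$ be the two schedules, with delivery times $T_j$ and $T'_j$. Put $\lambda=\sqrt X/(\sqrt X+\sqrt{X'})$. At time $u$, use the allocation
$$\lambda\,y(\lambda u)+(1-\lambda)\,y'((1-\lambda)u).$$
This respects release dates. It gives job $j$ work $x_j+x'_j$ by time $\max\{T_j/\lambda,\ T'_j/(1-\lambda)\}$. The cost is thus at most $X/\lambda+X'/(1-\lambda)=(\sqrt X+\sqrt{X'})^2$. ∎

**Proof of Lemma 3.** Let $v^A$ be the vector of work rates of $\mathrm{PF}(A)$, for $A\ne\emptyset$. First-order optimality gives $\sum_{j\in A}w_jv_j/v^A_j\le w(A)$ for the work rates $v$ of any allocation. A schedule delivering the vector $v^A$ can therefore finish at most weight $u\cdot w(A)$ of $A$ by time $u$. Hence
$$\mathrm{OPT}_0(v^A)\ge\int_0^1(1-u)\,w(A)\,du=w(A)/2 .$$

Let $\mu_A$ be the measure of $\{t:A(t)=A\}$. By assumption, $\lambda\sum_{A\neq\emptyset}\mu_Av^A\le d$. Homogeneity, (1) and monotonicity give
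$$\sum_{A\ne\emptyset}\mu_Aw(A)\le2\sum_{A\ne\emptyset}\mathrm{OPT}_0(\mu_Av^A)\le\tfrac2\lambda\mathrm{OPT}_0(d).\qquad∎$$

### A.2 THE WAITING INEQUALITY

**Proof of Lemma 4.** Jobs outside $S$ receive nothing before time $t$ and follow the plan afterwards. The jobs of $S$ may use all machines during $[t-h,t)$. At a time $u\ge t$ they may use the fraction $a_i(u)\le1$ of machine $i$ that the plan gives to $S$. Put $S_u=\{j\in S:\hat C_j>u\}$. To meet the new deadlines, we allow only the jobs of $S_{u+h}$ to run at time $u$.

The work vectors attainable under these rules form a down-closed polytope $\mathcal W\subseteq\mathbb R^S_{\ge0}$. We must show that it contains the vector $q$ with $q_j=\hat p_j-\hat x_j(t)$. By separation, it suffices to prove $\alpha\cdot q\le\max_{x\in\mathcal W}\alpha\cdot x$ for every $\alpha\ge0$.

Fix $\alpha$. For machine capacities $a$ and $U\subseteq S$, define
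$$M(a,U)=\max\Big\{\sum_{i,j}\alpha_js_{ij}y_{ij}\ :\ y\ge0,\ \sum_jy_{ij}\le a_i,\ \sum_iy_{ij}\le\mathbf 1_U(j)\Big\},$$
where $j$ ranges over $S$. We claim that for $0\le a\le\mathbf 1$ and $T\subseteq U$,
$$M(a,U)-M(a,T)\le M(\mathbf 1,U)-M(\mathbf 1,T).\tag{2}$$

This is Shapley's complementarity, and we include a proof. By duality, $M(a,U)$ is the minimum of $a\cdot\pi+\mathbf 1_U\cdot\zeta$ over $\pi,\zeta\ge0$ with $\pi_i+\zeta_j\ge\alpha_js_{ij}$. Let $(\pi,\zeta)$ be optimal for $(\mathbf 1,U)$, and let $(\pi',\zeta')$ be optimal for $(a,T)$. Write $\vee$ and $\wedge$ for coordinatewise maximum and minimum. Both $(\pi\vee\pi',\zeta\wedge\zeta')$ and $(\pi\wedge\pi',\zeta\vee\zeta')$ are dual feasible. Use the first for $(a,U)$ and the second for $(\mathbf 1,T)$. Checking each coordinate,
$$a\cdot(\pi\vee\pi')+\mathbf 1\cdot(\pi\wedge\pi')\le\mathbf 1\cdot\pi+a\cdot\pi',$$
$$\mathbf 1_U\cdot(\zeta\wedge\zeta')+\mathbf 1_T\cdot(\zeta\vee\zeta')\le\mathbf 1_U\cdot\zeta+\mathbf 1_T\cdot\zeta'.$$
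Adding these gives $M(a,U)+M(\mathbf 1,T)\le M(\mathbf 1,U)+M(a,T)$, which is (2).

The plan itself gives $S$ the work $q$ after time $t$. Together with (2), this yields
$$\begin{aligned}
\alpha\cdot q&\le\int_t^\infty M(a(u),S_u)\,du\\
&\le\int_t^\infty M(a(u),S_{u+h})\,du+\int_t^\infty\big[M(\mathbf 1,S_u)-M(\mathbf 1,S_{u+h})\big]\,du\\
&=\int_t^\infty M(a(u),S_{u+h})\,du+\int_{t-h}^tM(\mathbf 1,S_{u+h})\,du .
\end{aligned}$$
The last line equals $\max_{x\in\mathcal W}\alpha\cdot x$. ∎

**Proof of Lemma 5.** Write $L=L(t)$ and $Z=\mathrm{OPT}(\min\{p,\hat p\})$. Then $Z\le\mathrm{OPT}$ and $P=Z+\eta$. If $2L>Z$, then $\hat c(t)\le P\le\sqrt{2LZ}+\eta$ and we are done. So assume $2L\le Z$.

Take $h=t/2$ in Lemma 4, and let
$$g=\sum_{j:\,\hat C_j\le t}w_j\hat C_j+\frac t2\,w(S).$$
A job that contributes to $\hat c(t)$ but not to $g$ has $t/2<r_j\le t$, so it contributes at most $2w_jr_j$. Hence
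$$\hat c(t)\le2g+2L.\tag{3}$$

By Lemma 4, the vector $\hat p-\hat x(t)$ can be delivered at cost at most $P-g$. By stretching time, $2\ell(t)$ can be delivered at cost at most $2L$. Since $2\ell_j(t)\ge\min\{p_j,\hat x_j(t)\}$, the sum of these two vectors is at least $\min\{p,\hat p\}$. Lemma 2 gives
$$\sqrt Z\le\sqrt{P-g}+\sqrt{2L}.$$
As $2L\le Z$, we obtain $P-g\ge(\sqrt Z-\sqrt{2L})^2$, that is, $g+2L\le\eta+2\sqrt{2LZ}$. Substituting into (3) proves the lemma. ∎

### A.3 CONSISTENCY

**Proof of Lemma 6.** If there is no alarm, then $z=0$. Otherwise let $t$ be any alarm. Since $c(t)\le\hat c(t)+F$, Lemma 5 and the inequality of arithmetic and geometric means give
$$KL(t)<4\sqrt{2L(t)\,\mathrm{OPT}}+2\eta+F\le\frac{KL(t)}2+\frac{16\,\mathrm{OPT}}K+2\eta+F.$$
Therefore
$$\mathrm{OPT}_0(\ell(t))\le L(t)\le\Lambda:=\frac{32\,\mathrm{OPT}}{K^2}+\frac{4\eta+2F}K .$$

Let $\tau\le\infty$ be the supremum of the alarms, with $\hat x(\infty)=\hat p$. The vector $\ell(t)$ is continuous and nondecreasing in $t$, and $\mathrm{OPT}_0$ is monotone and homogeneous. It follows that $\mathrm{OPT}_0(\ell(\tau))\le\Lambda$ as well.

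A job $j$ that becomes overdue is unfinished after receiving at least $\hat p_j/2$ work. Thus $p_j>\hat p_j/2$ and $\ell_j(\tau)=\hat x_j(\tau)/2$. Work is withheld only during alarms, so
$$z_j\le\hat x_j(\tau)/K=2\ell_j(\tau)/K.$$
All other debts are zero. Hence $\mathrm{OPT}_0(z)\le2\Lambda/K$. ∎

**Proof of Theorem 7.** The lateness $F$ is the integral over time of the weight of the overdue jobs. When job $j$ becomes overdue, its remaining size is at most $(p_j-\hat p_j)^++z_j$. This bounds the work that step 3 gives it. By Lemma 3, Lemma 2 with zero release dates, and Lemma 6,
$$F\le\frac2\delta\,\mathrm{OPT}_0\big((p-\hat p)^++z\big)\le\frac{4\nu}\delta+\frac{256\,\mathrm{OPT}}{\delta K^3}+\frac{32\eta+16F}{\delta K^2}.$$

Our parameters satisfy $\delta K^3=4096/(3\varepsilon)$ and $\delta K^2\ge256/3$. So
$$F\le\frac{12\nu}\varepsilon+\frac{3\varepsilon}{16}\mathrm{OPT}+\frac38\eta+\frac3{16}F,$$
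which implies $F\le15\nu/\varepsilon+\delta\,\mathrm{OPT}+\eta/2$.

Finally, $\sum_jw_jC_j\le P+F\le\mathrm{OPT}+\eta+F$. Using $1+\delta\le4/3$ and $(1+\delta)^2\le1+\varepsilon$,
$$\mathrm{ALG}\le(1+\delta)\Big((1+\delta)\mathrm{OPT}+\tfrac32\eta+\tfrac{15\nu}\varepsilon\Big)\le(1+\varepsilon)\mathrm{OPT}+2\eta+\frac{20\nu}\varepsilon.\qquad∎$$

### A.4 ROBUSTNESS

**Proof of Theorem 8.** Let $A(t)$ be the set of released unfinished jobs at time $t$. Then
$$\sum_jw_jC_j=\sum_jw_jr_j+\int_{\text{quiet}}w(A(t))\,dt+\int_{\text{alarm}}w(A(t))\,dt.\tag{4}$$
Step 2 gives job $j$ at most $p_j$ work. Apply Lemma 3 with $\lambda=1/K$, taking the empty set at quiet times. It bounds the last term of (4) by $2K\,\mathrm{OPT}_0(p)\le2K\,\mathrm{OPT}$.

In an optimal schedule, the jobs released by time $t$ cost at least $L(t)$. Hence $L(t)+\sum_{j:\,r_j>t}w_jr_j\le\mathrm{OPT}$. At a quiet time $t$ it follows that
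$$\sum_jw_jr_j+\int_0^tw(A(u))\,du=c(t)+\sum_{j:\,r_j>t}w_jr_j\le K\,\mathrm{OPT}.$$
Time 0 is quiet. Taking the supremum over all quiet times bounds the first two terms of (4) by $K\,\mathrm{OPT}$. Thus $\mathrm{ALG}\le3K(1+\delta)\,\mathrm{OPT}\le64\,\varepsilon^{-2/3}\,\mathrm{OPT}$. ∎

### A.5 LOWER BOUNDS

**Proof of Lemma 9.** In both parts we delete any later jobs and change the sizes, keeping the prediction seen before time 1.

(i) Let $e_j$ be the work given by time 1 to job $j\ne a$, and let $D=\sum_{j\ne a}e_j$. Set $p_a=1$ and $p_j=e_j+\xi$ with $\xi>0$. The run is unchanged until time 1, so $\mathrm{ALG}\ge2R$. Running $a$ last gives $\mathrm{OPT}\le(2R+1)(D+2R\xi)+1$. Letting $\xi\to0$, robustness yields $2\le(2R+1)D+1$. Hence $D\ge1/(3R)$.

(ii) Suppose that with probability more than $1/2$, job $d$ receives less than $1/W$ work by time 1. Set $p_a=1$ and $p_d=1/W$. On that event the run is unchanged until time 1, and $d$ is then unfinished. The expected cost exceeds $W/2=3R$. Running $d$ first shows that $\mathrm{OPT}\le3$, which contradicts robustness. ∎

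**Proof of Lemma 10.** Release $N$ further jobs of size $s$ at time $t$, and insert them as a block at time $t$ into the SRPT schedule of $I$. The result is an SRPT schedule of the new instance. Its cost is at most $\mathrm{OPT}(I)+N(t+Ns)+nNs$. Predict according to this schedule. The prediction is correct, and nothing visible before time $t$ has changed, so the algorithm reaches the same state at time $t$.

Let $0\le u<Ns$. During $(t,t+u]$, SRPT completes exactly $\lfloor u/s\rfloor$ jobs. The algorithm completes at most that many of its $n+k+N$ jobs of remaining size at least $s$. So throughout an interval of length $Ns$ it has at least $k$ more unfinished jobs than SRPT. At every other time it has at least as many, because SRPT minimizes the number of unfinished jobs at all times (Schrage, 1968). Its cost therefore exceeds the optimum by at least $kNs$, and consistency gives the claim. ∎

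In the weighted constructions we describe a job by the triple (release date, weight, size). After the last release date, an optimal continuation runs the unfinished jobs in increasing order of remaining size divided by weight (Smith, 1956). When bounding the cost of a schedule from below, we may assume that it continues in this way.

**Proof of Theorem 11.** *Unit weights.* At time 0 release a job $a$ of size 1 and $2R$ jobs of size 3, all correctly predicted. The optimum is $(2R+1)(3R+1)\le12R^2$. By Lemma 9(i), Lemma 10 applies with $t=1$, $n=2R$, $k=1$ and $s=1/(3R)$. Taking $N=\lceil R^{3/2}\rceil\le2R^{3/2}$ gives
$$\tfrac13R^{1/2}\le\varepsilon\big(12R^2+2R^{3/2}+\tfrac43R^2+\tfrac43R^{3/2}\big)\le17\varepsilon R^2 .$$
Hence $R\ge(51\varepsilon)^{-2/3}$.

*Weights.* Let $W=6R$ and take the jobs
$$a=(0,1,1),\qquad c=(1,W^{3/2},W^{1/2}),\qquad d=(0,W,2W).$$
Whatever happens before time 1, Smith's rule then puts $d$ last, so $d$ completes no earlier than the sum of all sizes. The order $a,c,d$ attains this bound and completes $a$ and $c$ at their earliest possible times. It is therefore optimal, and its cost is at most $7W^2$. Predict it, with the true sizes.

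By Lemma 9(ii), with probability at least $1/2$ job $a$ has remaining size at least $1/W$ at time 1. If $a$ then precedes $c$, it delays $c$ by at least $1/W$. Otherwise $a$ is delayed by at least $W^{1/2}$. In both cases the cost exceeds the optimum by at least $W^{1/2}$. Thus $W^{1/2}/2\le7\varepsilon W^2$, and $6R\ge(14\varepsilon)^{-2/3}$. ∎

**Proof of Theorem 12.** Let $W=6R$ and consider two instances.

| | $a$ | $b$ | $c$ | $d$ | Ranking |
|---|---|---|---|---|---|
| $I_1$ | $(0,1,1)$ | $(1,W,1)$ | $(2,W^2,1)$ | $(0,W,5W)$ | $a,b,c,d$ |
| $I_2$ | $(0,1,2)$ | $(1,W,3W)$ | $(2,W,W)$ | $(0,W,5W)$ | $a,c,b,d$ |

*Both rankings are correct.* Consider any schedule at time 2. In $I_1$, Smith's rule puts $d$ last. The ranked order completes $d$ at the sum of all sizes, and every other job at its earliest possible time.

In $I_2$, the ratio of remaining size to weight is at most 2 for $a$ and $c$, lies in $(2,3]$ for $b$, and exceeds 4 for $d$. So $b$ completes no earlier than $p_a+p_c+p_b$, and $d$ no earlier than the sum of all sizes. The ranked order attains both bounds and completes $a$ and $c$ at their earliest possible times.

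In each instance, then, no job completes earlier than in the ranked order. The optima are $1+5W+8W^2$ and $2+6W+14W^2$, both at most $16W^2$.

*One of the instances is costly.* Fix random bits for which, on $I_1$, job $d$ receives at least $1/W$ work by time 1. By Lemma 9(ii), such bits have probability at least $1/2$. There are two cases.

- On $I_1$, job $a$ completes by time 2. Then $b$ has remaining size at least $1/W$ at time 2. Either $c$ is delayed by at least $1/W$, or $b$ is delayed by at least 1. The excess cost on $I_1$ is at least $W$.
- On $I_1$, job $a$ does not complete by time 2. Then no job completes before time 2. Until that time the two instances show the same jobs, weights and relative order, so the two runs coincide. On $I_2$, job $a$ therefore has remaining size more than 1 at time 2. Either $c$ is delayed by at least 1, or $a$ is delayed by at least $W$. The excess cost on $I_2$ is at least $W$.

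One of the cases has probability at least $1/4$. Consistency on the corresponding instance gives $W/4\le16\varepsilon W^2$, so $R\ge1/(384\varepsilon)$. ∎

**Proof of Theorem 13.** Let $q$ be a power of two with $3R\le q^2<12R$. At time 0 release a job $a$, ranked first, and $2R$ other jobs. We run the algorithm without reporting any completion, and fix the sizes afterwards.

Define the *lag* at time $u$ as $u$ minus the work given to $a$ by then. The lag never decreases. By Lemma 9(i), it is at least $1/q^2$ at time 1.

Starting at time 1, run stages $k=q,\,q/2,\,\dots,\,2$. Stage $k$ has $2k$ rounds, each of length $h=1/(qk)$. At the start of a round, release a batch of $k$ jobs, ranked after $a$ and before all other earlier jobs. If the batch receives less than $h/(2k)$ work in total during its round, stop at the end of that round.

A round in which we do not stop raises the lag by at least $h/(2k)$, so a full stage raises it by at least $h$. By induction, the lag is at least $1/(qk)$ at the start of stage $k$. If we never stop, it is at least $1/q$ at the end.

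Each stage lasts $2/q$, so the process ends at a time $t\le1+(2\log_2q)/q\le2$. The number of jobs is at most $2R+1+\sum_k2k^2\le4q^2$. Now fix the sizes.

- Suppose that we stopped in stage $k$. Give $a$ size $t-h$, each job of the last batch size $h/k$, and every other job size 3. The lag was at least $h$ throughout the last round, so $a$ did not complete before $t$. At time $t$, SRPT has finished exactly $a$ and the last batch. In the algorithm's run, each of the $k$ jobs of that batch has remaining size at least $h/(2k)=1/(2qk^2)$.
- Suppose that we never stopped. Put $k=1$, give $a$ size $t$, and give every other job size 3. At time $t$, SRPT has finished exactly $a$. In the algorithm's run, $a$ has remaining size at least $1/q$.

In both cases, the jobs of size 3 have remaining size at least 1 at time $t$. No job completes before $t$, so the sizes agree with the run. The ranking is the completion order of an SRPT schedule, since ties among the jobs of size 3 may be broken by rank.

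Lemma 10 therefore applies with $s=1/(2qk^2)$, $n\le4q^2$ and $\mathrm{OPT}(I)\le3(4q^2)^2=48q^4$. Take $N=\lceil kq^{5/2}\rceil\le2kq^{5/2}$. Since $1\le k\le q$,
$$\tfrac12q^{3/2}\le kNs\le\varepsilon\big(48q^4+4q^4+2q^4+4q^4\big).$$
Hence $q^{5/2}\ge1/(116\varepsilon)$, and $R>q^2/12=\Omega(\varepsilon^{-4/5})$. ∎
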